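# KV Cache Replacement Beyond Unchanged Rows: How Small Can a Bias-Free Cache Be Under Gaussian Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed KV cache that must survive an append has to reproduce both the attention output and the softmax mass of the full cache. Unchanged-row selection can do so only by omitting little mass. We ask how much arbitrary synthesized keys and values can add, for one head with ordinary rows (no logit biases) and Gaussian queries.

Let $n_{\rm eff}$ be the perplexity of the mean attention weights of an $n$-row cache. For centered queries and every cache, a replacement with root-mean-square post-append error $\varepsilon$ needs at least a constant times $n_{\rm eff}^{1/2}\,n^{-O(\varepsilon^{1/3})}$ rows. A length-free form of this bound turns any $m$-row replacement into a selection of $(2m)^{O(1/t)}$ rows with mean omitted mass at most $t+O(\varepsilon^{2/3})$.

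The exponent $1/2$ is attained. For diffuse caches, slowly vanishing $\varepsilon$, and head dimension $d\gg\varepsilon^{-2}\log^2n$, the optimal replacement has $n^{1/2+o(1)}$ rows. Selection needs $n^{1-o(1)}$, and the current output alone needs $n^{o(1)}$. Finally, for the same caches and tolerances, we find the optimal exponent for general dimension and query mean, up to a factor of two in the tolerance. The exponent is exact when the source output is central in the value set.

## 1. Introduction

Anonymous (2027) treats KV compression as state substitution: the compressed cache should still agree with the full one after both receive the same new rows. That paper proves a sharp one-append bound for unchanged-row selection and transfers it to constructed states near a selection. Any state that it certifies at tolerance $\varepsilon$ has a source support omitting at most $4\varepsilon$ of the attention mass. It leaves open what richer states can achieve.

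There is room to do better. Its Proposition 5 shows that one synthesized key can overshoot the source mass by any factor at a single query. A logit bias can rescale the mass at all queries (Zweiger et al., 2026), but the source paper's states have no biases, and neither do common serving formats (Kanwat, 2026). The question is how much mass a few ordinary rows can supply across a distribution of queries.

We answer this for Gaussian queries. When they are centered, $m$ rows can stand in for an effective number of about $m^2$ source rows, and no more. The lower bound holds cache by cache. It restricts neither the key norms, the dimension, nor the computation used to find the replacement.

**Contributions.** All results concern one head and Gaussian queries.

- **A barrier for every bias-free constructor.** The entropy of the source's mean attention is at most $2\log m$, up to explicit terms in the tolerance and the query mean (Theorem 1).
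- **Transfer back to selection.** For centered queries, a reliable replacement implies a polynomially larger selection with small omitted mass (Corollary 1).
- **Attainment.** Every diffuse cache in sufficiently high dimension has a reliable replacement of size $n^{1/2+o(1)}$ (Theorem 2).
- **The query-geometry boundary.** For diffuse caches, one formula gives the dependence on dimension and query mean, up to a factor of two in the tolerance (Theorem 3).

## 2. Replacement error under common appends

A state is a list $M=\{(k_i,v_i)\}_{i=1}^n$ with $k_i\in\mathbb R^d$. Its mass, weights and output are
$$
S(q)=\sum_i e^{q\cdot k_i},\qquad \pi_i(q)=\frac{e^{q\cdot k_i}}{S(q)},\qquad A(q)=\sum_i\pi_i(q)v_i .
$$
Source and appended values lie in a compact convex set $\mathcal V$ of diameter $D>0$. A replacement $\widehat M$ is any state with $m$ rows, and its quantities carry hats. Define
$$
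Y=\frac{\widehat S}{S},\quad \eta=\log Y,\quad \tau=\tanh\frac{|\eta|}4,\quad \delta=\frac{\|\widehat A-A\|}D,\quad \rho=\max_{v\in\mathcal V}\frac{\|A-v\|}D\in[\tfrac12,1].
$$
Let $\delta_+(q)$ be the supremum of $\|\widehat A^+(q)-A^+(q)\|/D$ over common appends.

**Proposition 1** (cf. Yang & Li, 2026; He & Yu, 2026). *For $q\ne0$, we have $\tau/2\le\delta_+\le\delta+\rho\tau$.*

*Proof.* For an append of mass $G$ and mean value $v$, put $\lambda=S/(S+G)$ and $\widehat\lambda=\widehat S/(\widehat S+G)$. Then
$$
\widehat A^+-A^+=\widehat\lambda(\widehat A-A)+(\widehat\lambda-\lambda)(A-v).
$$
The maximum of $|\widehat\lambda-\lambda|$ is $\tau$, attained at $G=(S\widehat S)^{1/2}$. This gives the upper bound. At that mass, two values at distance $D$ produce error vectors at distance $\tau D$, which gives the lower bound. ∎

Queries have law $P=N(\mu,\Sigma)$ with $\Sigma\succ0$, as in the model of Devoto et al. (2025). Put
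$$
s=(\mu^\top\Sigma^{-1}\mu)^{1/2}.
$$
A replacement is **$\varepsilon$-reliable** if $\mathbb E\,\delta_+^2\le\varepsilon^2$. It may depend on $M$ and $P$, but not on the realized query. Logarithms are natural, $H$ is Shannon entropy, and $C$ denotes absolute constants that may change between lines.

## 3. A sharp barrier for every constructor

The effective length of the source is
$$
n_{\rm eff}=\exp H(\bar\pi),\qquad \bar\pi=\mathbb E\,\pi(q).
$$
It is large when each query attends to many rows, and also when different queries retrieve different rows. For a set of queries $\Omega$, write $\bar\pi^\Omega=\mathbb E[\pi(q)\mid q\in\Omega]$.

**Theorem 1** (Quadratic barrier). *There are absolute constants $C,\varepsilon_0>0$ with the following property. Suppose $0<\varepsilon\le\varepsilon_0$ and $M$ has an $\varepsilon$-reliable replacement with $m$ rows. Then some set $\Omega$ with $P(\Omega)\ge1-C\varepsilon^{2/3}$ satisfies*
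$$
H(\bar\pi^\Omega)\le(2+C\varepsilon^{1/3})\log m+C(1+\varepsilon s). \tag{1}
$$
*Consequently,*
$$
m\ \ge\ n_{\rm eff}^{1/2}\;n^{-C\varepsilon^{1/3}}\;e^{-C(1+\varepsilon s)} . \tag{2}
$$

Appendices A.1–A.3 give the proof. It does not need appends tailored to the query. Append a copy of the source keys, all carrying one endpoint of a diameter of $\mathcal V$. For these two fixed appends, $|\widehat\lambda-\lambda|=\frac12\tanh(|\eta|/2)\ge\tau/2$. Root-mean-square error $\varepsilon$ on both gives $\|\tau\|_2\le4\varepsilon$, and a bound on $\|\tau\|_2$ is all that the proof uses.

**Where the exponent comes from.** Given the query, draw a source row $i$ and a replacement row $j$ independently from their attention weights. Since $\widehat S\approx S$, the law of $q$ given $j$ is close to a Gaussian times a log-concave factor determined by the source. Up to error terms, we derive
$$
H(i\mid j)\le H(j)+\tfrac12H(i\mid q),\qquad H(j\mid i)\ge\tfrac12H(i\mid q).
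$$
The first inequality compares estimation errors along a Gaussian channel. The second uses many independent copies of $j$. In the identity $H(i)=H(j)+H(i\mid j)-H(j\mid i)$, the two halves cancel and leave $H(i)\le2H(j)$.

### Transfer back to unchanged-row selection

A selection with omitted mass $p$ has $\eta=\log(1-p)$, so $\tau\ge p/4$. It also has $\delta_+\le p$, because an append cannot increase the omitted share of the mass.

**Corollary 1** (Converse to transfer). *Under the hypotheses of Theorem 1, for each $1\le k\le n$ there is one selection of $k$ source rows, independent of the query, with*
$$
\mathbb E\,\delta_+\le\mathbb E\,p\le\frac{(2+C\varepsilon^{1/3})\log m+C(1+\varepsilon s)}{\log(k+1)}+C\varepsilon^{2/3}.
$$

*Proof.* Keep the $k$ largest entries of $\bar\pi^\Omega$. Every other entry is at most $1/(k+1)$, so their sum is at most $H(\bar\pi^\Omega)/\log(k+1)$. Queries outside $\Omega$ contribute at most $C\varepsilon^{2/3}$. ∎

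For centered queries and $0<t<1$, a selection of $(2m)^{O(1/t)}$ rows therefore omits mean mass at most $t+O(\varepsilon^{2/3})$, whatever the source length. Current-output accuracy has no such consequence. One row reproduces the output of $n$ identical rows, while retaining half their mass takes $n/2$ rows.

## 4. Can a constructed cache attain the barrier?

Consider a sequence of sources with $n\to\infty$. The dimension, query law and value set may vary with $n$. Call the sequence **diffuse** if
$$
\chi:=n\,\mathbb E\sum_i\pi_i(q)^2=n^{o(1)} .
$$
For example, it is diffuse if the means and variances of all logits are uniformly $o(\log n)$. This follows from $S(q)\ge ne^{q\cdot\bar k}$, where $\bar k$ is the average key. Jensen's inequality gives
$$
\log n_{\rm eff}\ge\mathbb E\,H(\pi(q))\ge\log(n/\chi)=(1-o(1))\log n. \tag{3}
$$
We say that $\varepsilon$ **vanishes slowly** if $\varepsilon\to0$ and $\varepsilon=n^{-o(1)}$.

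**Theorem 2** (Three replacement sizes). *Let the sources be diffuse, let $\varepsilon$ vanish slowly, and let queries be centered with $\varepsilon^2d/\log^2n\to\infty$.*

1. *Root-mean-square current-output error $\varepsilon$ is achievable with $n^{o(1)}$ rows. If a logit bias is permitted, the same rows are $\varepsilon$-reliable.*
2. *The smallest $\varepsilon$-reliable bias-free replacement has $n^{1/2+o(1)}$ rows.*
3. *Every $\varepsilon$-reliable unchanged-row selection has $n^{1-o(1)}$ rows.*

In particular, the coefficient $2$ in (1) cannot be lowered.

**The construction.** Sample $K=n^{o(1)}$ source rows $i_1,\dots,i_K$. Choose offsets $u_1,\dots,u_R$ and store
$$
\widehat M=\{(k_{i_r}+u_l,\ v_{i_r}):r\le K,\ l\le R\}. \tag{4}
$$
This has exactly the output of the sample, with the mass multiplied by $\sum_le^{q\cdot u_l}$. Random offsets with logit variance $2\ell$ make this factor concentrate near $Re^\ell$ as long as $\ell/\log R$ stays below one. That is the high-temperature phase of the random energy model (Derrida, 1981; Bovier et al., 2002). Thus $R$ offsets supply a factor of nearly $R^2$.

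In the source paper's coordinates, (4) has zero response defect and a large normalization defect. The latter restores almost all of the mass that its support omits. Appendix A.4 gives the estimates.

## 5. The query-geometry boundary

In lower dimension, fluctuations of the query norm limit the usable offset variance. A nonzero query mean helps, because translating the keys then imitates a bias (Kanwat, 2026). Both devices draw on the same error budget. Define
$$
x_n=\frac{8\varepsilon\sqrt{d/2}}{\log n},\qquad y_n=\frac{8\varepsilon s}{\log n},
$$
and, for $x,y\in[0,\infty]$,
$$
\theta(x,y)=\min\Big\{1-\alpha-\beta:\ \alpha,\beta\ge0,\ \ 2\alpha+\beta\le1,\ \ \frac{\alpha^2}{x^2}+\frac{\beta^2}{y^2}\le1\Big\}. \tag{5}
$$
Here $0/0=0$, $c/\infty=0$, and $c/0=\infty$ for $c>0$.

**Theorem 3** (Optimal exponent). *Let the sources be diffuse, let $\varepsilon$ vanish slowly, and suppose $(x_n,y_n)\to(x,y)$. The minimum size $m_*$ of an $\varepsilon$-reliable bias-free replacement satisfies*
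$$
\theta(x,y)\le\liminf\frac{\log m_*}{\log n}\le\limsup\frac{\log m_*}{\log n}\le\theta(x/2,y/2).
$$
*If $\rho(q)\to1/2$ in probability, then $m_*=n^{\theta(x,y)+o(1)}$.*

The last condition holds when $\mathcal V$ is a fixed ball and the source output approaches its center. Two special cases are
$$
\theta(x,0)=\max\{\tfrac12,1-x\},\qquad \theta(0,y)=\max\{0,1-y\}.
$$
The first shows that the square root requires dimension of order $\varepsilon^{-2}\log^2n$ for centered queries. The second applies well below that dimension. There, under the last condition of Theorem 3, sampling followed by Kanwat's translation has the optimal exponent among all bias-free constructors.

## Related work

The closest obstruction is due to Zweiger et al. (2026), who observe that fewer bias-free rows cannot match the mass exactly, since $S(0)=n$ and $\widehat S(0)=m$. That argument uses a single query, and Theorem 2 shows that its conclusion does not extend to approximation on typical queries. Kanwat (2026) folds biases into keys along $\Sigma^{-1}\mu$ and proves that this direction minimizes the variance of the fold. The translation in our construction is that fold. We add the random offsets and a lower bound against arbitrary states.

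Haris & Onak (2025), Liberty et al. (2026), Chen et al. (2026) and Haverbeck et al. (2026) prove lower bounds on constructed hard instances, for weighted summaries or general sketches. In our setting, a row bound that also covers weighted summaries cannot exceed $n^{o(1)}$ on diffuse caches. Our sampling step is the standard Monte Carlo estimate, also used by Haverbeck et al. He & Yu (2026) study the worst-append metric and bound the number of continuous coordinates needed to encode families of histories. Theorem 1 instead bounds the rows needed for each individual cache.

The proof uses Gaussian observations as in stochastic localization (Eldan, 2013) and independent replicas as in spin-glass theory. It is related in spirit to reverse log-Sobolev inequalities (Eldan & Ledoux, 2020). The Gaussian identity behind the offsets also underlies positive random features (Choromanski et al., 2021).

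## Limitations

The results concern one head, nondegenerate Gaussian queries and common appends. They count ordinary rows, so a logit bias or a constant query coordinate escapes them. Theorem 1 is sharp for entropy, but the exponent in Corollary 1 depends on the target omitted mass, and we do not know whether it must. We do not claim that the error term $\varepsilon^{1/3}$ is optimal.

Theorems 2 and 3 are asymptotic. For $d=128$, $\varepsilon=.025$ and $n=8192$, we have $x_n\approx.18$, so such heads lie outside the square-root regime. We report no experiments.

## Conclusion

Under centered Gaussian queries, synthesized bias-free rows can reduce the effective length of a cache to about its square root, and no further. Diffuse caches in high dimension attain this reduction. The omitted-mass condition behind the source paper's guarantees can therefore be bypassed, although every reliable replacement still implies a polynomially larger selection that omits little mass on average.

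## Appendix A. Proofs

### A.1. Conventions and standard facts

Replacing $q$ by $\Sigma^{-1/2}q$ and each key $k$ by $\Sigma^{1/2}k$ preserves all logits. We therefore take $q=b+g$ with $g\sim N(0,I_d)$ and $b=sb_0$, where $b_0$ is a unit vector.

For a law $\nu$ on $\mathbb R^d$, define the entropy deficit $\mathcal D(\nu)=h(P)-h(\nu)$, where $h$ is differential entropy. For random vectors, $\operatorname{Var}$ and $\operatorname{Cov}$ denote traces of the corresponding matrices. We use four standard facts.

**(F1)** A density proportional to $e^{-c\|q\|^2/2-f(q)}$, with $c>0$ and $f$ convex, has covariance matrix at most $I/c$ (Brascamp & Lieb, 1976). For $c=1$, Gaussian maximality of entropy then gives $\mathcal D\ge0$.

**(F2)** Let $q\sim\nu$ have finite second moment and finite differential entropy. Put $o_t=tq+\sqrt t\,z$ with independent $z\sim N(0,I_d)$. The integrated I-MMSE identity (Guo et al., 2005) states that
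$$
\mathcal D(\nu)=\frac12\int_0^\infty\Big(\frac d{1+t}-\mathbb E\operatorname{Var}(q\mid o_t)\Big)dt .
$$

**(F3)** Two laws on $N$ symbols at total variation distance $t$ have entropies within $t\log N+\log2$. This is Fano's inequality under a maximal coupling.

**(F4)** Independent centered variables satisfy $\mathbb E|\sum X_l|^\omega\le2\sum\mathbb E|X_l|^\omega$ for $1\le\omega\le2$ (von Bahr & Esseen, 1965).

Let $\xi$ be a polynomial in $g$ of degree at most two with $\|\xi\|_2=1$. Hypercontractivity gives $\|\xi\|_4\le3$. For an $\varepsilon$-reliable replacement, Proposition 1, Hölder's inequality and $\tau\le1$ yield
$$
\mathbb E\tau^2\le4\varepsilon^2,\qquad \mathbb E\,\tau|\xi|\le2\varepsilon,\qquad \mathbb E\,\tau^2|\xi|\le C\varepsilon^{3/2}. \tag{6}
$$
We also use the identity $\tau=|\sqrt Y-1|/(\sqrt Y+1)$.

### A.2. Two entropy lemmas

Let $\Phi$ be convex and Lipschitz, and define $J=\Phi-q\cdot\nabla\Phi$ almost everywhere. If $\Phi=\log S$ for a bias-free state, then $J(q)=H(\pi(q))$.

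Let $U(q)=\sum_je^{u_j\cdot q}$ be a finite sum, and let $H_U(q)$ be the entropy of its softmax weights. Put $w=Ue^{-\Phi}$ and $Z=\mathbb Ew$. Define a joint law and a remainder by
$$
Q(dq,j)=Z^{-1}e^{u_j\cdot q-\Phi(q)}P(dq),\qquad B(w)=\mathbb E_Q\log w-2\log Z+\mathbb E_Q[b\cdot g].
$$
Under $Q$, the query has density $w/Z$ with respect to $P$, and $j$ given $q$ follows the softmax weights of $U$. Let $\nu_j$ be the law of $q$ given $j$.

**Lemma 1** (Entropy balance). *We have $\mathcal D(\nu_j)\ge0$ and*
$$
2H_Q(j)+B(w)=\mathbb E_Q[J+H_U]+2\,\mathbb E_Q\mathcal D(\nu_j).
$$

*Proof.* Fix $j$ and put $f=\Phi-u_j\cdot q$, so that $\nu_j=e^{-f}P/(ZQ(j))$. Nonnegativity follows from (F1). Taking expectations under $\nu_j$,
$$
\mathcal D(\nu_j)=-\log(ZQ(j))-\mathbb Ef+\tfrac12(d-\mathbb E\|g\|^2).
$$
Integration by parts gives $\mathbb E\nabla f=-\mathbb Eg$ and $d-\mathbb E\|g\|^2=\mathbb E[g\cdot\nabla f]$. Since $q\cdot\nabla f=f-J$, the last expectation equals $\mathbb E[f-J+b\cdot g]$. Hence
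$$
2\mathcal D(\nu_j)=-2\log Q(j)-2\log Z-\mathbb E[f+J]+\mathbb E[b\cdot g].
$$
Substitute $f=-\log Q(j\mid q)-\log w$ and average over $j$. ∎

**Lemma 2** (The deficit bounds the information in a row). *Let $\Phi=\log\sum_ic_ie^{k_i\cdot q}$, a finite sum with $c_i>0$. Draw $q$ from $\nu\propto e^{u\cdot q-\Phi}P$, and then draw $i$ with probability $c_ie^{k_i\cdot q-\Phi(q)}$. Then $I(q;i)\le\mathcal D(\nu)$.*

*Proof.* Condition on the observation $o_t$ of (F2), and put $u'=u+b+o_t$. The conditional density of $q$ is proportional to
$$
\exp\big(u'\cdot q-\tfrac{1+t}2\|q\|^2-\Phi(q)\big).
$$
Since $\mathbb E[k_i\mid q,o_t]=\nabla\Phi(q)$, integration by parts gives
$$
\operatorname{Cov}(q,k_i\mid o_t)=\operatorname{Cov}(q,\nabla\Phi\mid o_t)=d-(1+t)\operatorname{Var}(q\mid o_t). \tag{7}
$$

Conditioning also on $i$ gives $a_i:=\mathbb E[q\mid o_t,i]=\nabla\Lambda(k_i)$, where
$$
\Lambda(k)=\log\int\exp\big((u'+k)\cdot q-\tfrac{1+t}2\|q\|^2-2\Phi(q)\big)dq .
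$$
By (F1), $0\preceq\nabla^2\Lambda\preceq I/(1+t)$. Integrating the Hessian along a segment gives $a_i-a_{i'}=V(k_i-k_{i'})$ for a symmetric $V$ with the same bounds. Because $(1+t)V^2\preceq V$,
$$
(1+t)\|a_i-a_{i'}\|^2\le(a_i-a_{i'})\cdot(k_i-k_{i'}).
$$
Average over independent $i,i'$ given $o_t$. Using $\operatorname{Cov}(a_i,k_i\mid o_t)=\operatorname{Cov}(q,k_i\mid o_t)$ and (7), we obtain
$$
\operatorname{Var}(a_i\mid o_t)\le\frac d{1+t}-\operatorname{Var}(q\mid o_t).
$$
The left side has expectation $\mathbb E\operatorname{Var}(q\mid o_t)-\mathbb E\operatorname{Var}(q\mid o_t,i)$. Integrate in $t$, applying (F2) to $\nu$ and to each law of $q$ given $i$. The result is $h(q)-h(q\mid i)\le\mathcal D(\nu)$. ∎

### A.3. Proof of Theorem 1

Set
$$
\kappa=\varepsilon^{1/3},\quad T=\lceil1/\kappa\rceil,\quad L=\log m,\quad \Delta=1+\varepsilon s,\quad \Omega=\{|\eta|\le\kappa^2\}.
$$
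By (6) and Markov's inequality, $P(\Omega^c)\le C\varepsilon^2/\kappa^4=C\kappa^2$.

**Step 1: pool the two states.** The ratio $Y$ need not be bounded. To control it, give source rows weight $1-\kappa$ and replacement rows weight $\kappa$, and put
$$
\Phi=\log\big((1-\kappa)S+\kappa\widehat S\big),\qquad U=\widehat S,\qquad w=\frac Y{1-\kappa+\kappa Y}.
$$
Then $w\le1/\kappa$, and $w$ lies between $1$ and $Y$. If $Y\le4$, then $|w-1|\le9\tau$. If $Y>4$, then $\tau>1/3$ and $w\le9\tau^2/\kappa$. Thus (6) gives
$$
\mathbb E|w-1|\le C\varepsilon,\qquad \mathbb Ew^2\le C,\qquad |\mathbb E[w\,b\cdot g]|\le C\varepsilon s .
$$
It follows that $Z=1+O(\varepsilon)$, $\mathbb E_Qw\le C$ and $B(w)\le C\Delta$.

Let $H_*(q)$ be the entropy of the pooled attention weights. The replacement rows have total pooled weight $\kappa w$, so
$$
J=H_*+(1-\kappa w)\log(1-\kappa)+\kappa w\log\kappa\ \ge\ H_*-1-w. \tag{8}
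$$

Extend $Q$ as follows. Given $q$, independently draw a pooled row $i$ from the pooled weights and replacement rows $j=j_1,j_2,\dots,j_T$ from $\widehat\pi(q)$. Unmarked entropies of these variables refer to $Q$. Split
$$
H(i\mid q)=H_{\rm in}+H_{\rm out},\qquad H_{\rm in}=\mathbb E_Q[H_*\mathbf 1_\Omega],\qquad H_{\rm out}=\mathbb E_Q[H_*\mathbf 1_{\Omega^c}].
$$

**Step 2: bound $H(i\mid j)$ from above.** Lemma 2, applied to each $\nu_j$, gives
$$
\mathbb E_Q\mathcal D(\nu_j)\ge I(q;i\mid j)=H(i\mid j)-H(i\mid q).
$$
Insert this and (8) into Lemma 1, using $H_U\ge0$ and $H(j)\le L$. We get
$$
H(i\mid j)\le L+\tfrac12(H_{\rm in}+H_{\rm out})+C\Delta. \tag{9}
$$
Since $H(i\mid q)\le H(i\mid j)$ and $H(i)\le L+H(i\mid j)$, this also yields the preliminary bounds
$$
H_{\rm in}+H_{\rm out}\le2L+C\Delta,\qquad H(i)\le3L+C\Delta. \tag{10}
$$

**Step 3: bound $H(j\mid i)$ from below.** Apply Lemma 1 again, now with
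$$
U'=\widehat S^{\,T},\qquad \Phi'=T\max\{\Phi,\log\widehat S-\kappa\},\qquad w'=\min\{w,e^\kappa\}^T .
$$
The terms of $U'$ are indexed by $\mathbf j=(j_1,\dots,j_T)$. Under the resulting law $Q'$, the law of $\mathbf j$ given $q$ is the same as under $Q$.

We have $w'\le e^2$ and $|\log w'|\le T|\eta|$. Hence $|w'-1|\le C\min\{1,T|\eta|\}\le CT\tau$. Together with (6), this has three consequences:

- $B(w')\le CT\Delta$.
- The query marginals of $Q$ and $Q'$ are within $C\kappa^2$ in total variation.
- On $\Omega$, the density of $Q'$ with respect to $Q$ is at least $1-C\kappa$.

On $\{w<e^\kappa\}$, which contains $\Omega$, equation (8) gives $J'=TJ\ge T(H_*-C)$. On $\{w>e^\kappa\}$, we have $J'=T(H(\widehat\pi(q))-\kappa)\ge-T$. The remaining set is null, because $w$ is analytic and not identically $e^\kappa$. Dropping the nonnegative terms in Lemma 1 gives
$$
2H_{Q'}(\mathbf j)\ge T\big((1-C\kappa)H_{\rm in}-C\Delta\big).
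$$
By (F3), $H(\mathbf j)\ge H_{Q'}(\mathbf j)-C\kappa^2TL-\log2$. By subadditivity, $H(\mathbf j)\le H(i)+TH(j\mid i)$. Combine these three inequalities, divide by $T$, and use (10):
$$
H(j\mid i)\ge\tfrac12H_{\rm in}-C\kappa L-C\Delta. \tag{11}
$$

**Step 4: combine and return to the source.** From $H(i)=H(j)+H(i\mid j)-H(j\mid i)$, (9) and (11),
$$
H(i)\le(2+C\kappa)L+\tfrac12H_{\rm out}+C\Delta .
$$
Conditioning reduces entropy, so $H(i)\ge Q(\Omega)H(i\mid q\in\Omega)+H_{\rm out}$. Since $Q(\Omega)\ge1-C\kappa^2$, we conclude that
$$
H(i\mid q\in\Omega)\le(2+C\kappa)L+C\Delta .
$$
A source row $r$ has pooled weight $(1-\kappa w)\pi_r(q)$, and $w=1+O(\kappa^2)$ on $\Omega$. Therefore $Q(i=r\mid\Omega)\ge(1-C\kappa)\bar\pi_r^\Omega$. Concavity of entropy gives $H(i\mid q\in\Omega)\ge(1-C\kappa)H(\bar\pi^\Omega)$, which proves (1).

Finally, $H(\bar\pi)\le H(\bar\pi^\Omega)+P(\Omega^c)\log n+\log2$. This gives (2) when $m\le n$, and (2) is trivial otherwise. ∎

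### A.4. The upper bound in Theorem 3

Let $\rho_*=1/2$ if $\rho\to1/2$ in probability, and $\rho_*=1$ otherwise. Let $(\alpha,\beta)$ attain (5) at $(x,y)/(2\rho_*)$. If $\alpha+\beta=0$, keep the source. Otherwise fix $t\in(0,1)$. Norms of random variables below include the randomness of the construction.

**Sampling.** Draw $K=\lceil\chi/\varepsilon^3\rceil=n^{o(1)}$ independent uniform indices $i_r$. Let $A_K$ be the output of the sample, and put $X=(n/K)\sum_r\pi_{i_r}$. Given $q$, both $X-1$ and
$$
X(A_K-A)=\frac nK\sum_r\pi_{i_r}(v_{i_r}-A)
$$
are sums of independent centered terms. Averaged over $q$, their second moments are at most $\chi/K$ and $D^2\chi/K$. The state (4) has output $A_K$, so $\delta\le1$ and $\delta\le X\delta+|X-1|$. Hence
$$
\|X-1\|_2\le\varepsilon^{3/2},\qquad \|\delta\|_2\le2\varepsilon^{3/2}. \tag{12}
$$

**Offsets.** Put $R=\lceil n^{1-t(\alpha+\beta)}\rceil$, and define $t_n\to t$ by $KR=n^{1-t_n(\alpha+\beta)}$. Set
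$$
\ell=t_n\alpha\log n,\qquad a=\frac{t_n\beta\log n}s,\qquad u_l=ab_0+\sqrt{\frac{2\ell}{d-1}}\;z_l,
$$
where the $z_l$ are independent standard Gaussians in $b_0^\perp$. Omit the first term of $u_l$ if $\beta=0$ and the second if $\alpha=0$. Feasibility ensures that $s>0$ eventually when $\beta>0$, and that $d\to\infty$ when $\alpha>0$.

Let $g_\perp$ be the projection of $g$ onto $b_0^\perp$, and define
$$
F_1=a\,b_0\cdot g,\qquad F_2=\ell\Big(\frac{\|g_\perp\|^2}{d-1}-1\Big),\qquad F=F_1+F_2 .
$$
Then $\sum_le^{q\cdot u_l}=Re^{as+\ell+F}W$. Given $q$, the factor $W$ is an average of $R$ independent mean-one lognormals with log-variance $2(\ell+F_2)$. Since $KRe^{as+\ell}=n$, the state (4) has
$$
\eta=\log X+F+\log W. \tag{13}
$$
Feasibility of $(\alpha,\beta)$ gives
$$
\|F\|_2^2=a^2+\frac{2\ell^2}{d-1}\le(8\varepsilon)^2\Big(\frac{t^2}{4\rho_*^2}+o(1)\Big). \tag{14}
$$

**Concentration of $W$.** Because $t(2\alpha+\beta)<1$, the ratio $\ell/\log R$ has a limit below one. Choose $\omega\in(1,2]$ such that $\omega\ell/\log R$ also has a limit below one. By (F4) and the lognormal moment formula,
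$$
\mathbb E\big[|W-1|^\omega\mid q\big]\le4\exp\big(-(\omega-1)(\log R-\omega(\ell+F_2))\big).
$$
On $\{F_2\le1\}$ this is at most $n^{-c}$ for some $c>0$ and all large $n$. Also $P(F_2>1)\le\mathbb EF_2^4=O(\varepsilon^4)$. Since $\varepsilon=n^{-o(1)}$, we get $\|\min\{1,|W-1|\}\|_2=o(\varepsilon)$.

**Error.** Subadditivity of $\tanh$ on $[0,\infty)$ and (13) give
$$
\tau\le|F|/4+|X-1|+\min\{1,|W-1|\}.
$$
Moreover $\|(\rho-\rho_*)_+F\|_2\le\|(\rho-\rho_*)_+\|_4\|F\|_4=o(\varepsilon)$. Proposition 1, (12) and (14) now yield
$$
\|\delta_+\|_2\le\rho_*\|F\|_2/4+o(\varepsilon)\le(t+o(1))\varepsilon .
$$
For large $n$, some realization is therefore $\varepsilon$-reliable. It has $n^{1-t(\alpha+\beta)+o(1)}$ rows. Let $t\uparrow1$. ∎

### A.5. The lower bound in Theorem 3

Take any $\varepsilon$-reliable replacement. Apply Lemma 1 with $U=\widehat S$ and $\Phi=\max\{\log S,\log(\widehat S/4)\}$, so that $w=\min\{Y,4\}$. Taylor expansion at $\eta=0$ and boundedness elsewhere give
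$$
|w-1-4\tanh(\eta/4)|\le C\tau^2. \tag{15}
$$
Thus $Z=1+O(\varepsilon)$, and the query marginal of $Q$ is within $O(\varepsilon)$ of $P$ in total variation. Define
$$
\alpha_n=\frac{\mathbb E_Q\|g\|^2-d}{2\log n},\qquad \beta_n=\frac{\mathbb E_Q[b\cdot g]}{\log n}.
$$

The functions $(\|g\|^2-d)/\sqrt{2d}$ and $b_0\cdot g$ are centered and orthonormal under $P$. For every unit linear combination $\xi$ of them, (6) and (15) give $|\mathbb E_Q\xi|\le8\varepsilon(1+o(1))$, uniformly in $\xi$. Consequently,
$$
\frac{\alpha_n^2}{x_n^2}+\frac{\beta_n^2}{y_n^2}\le1+o(1). \tag{16}
$$

Put
$$
E_1=\mathbb E_Q[H(\pi(q))\mathbf 1_{Y<4}],\qquad E_2=\mathbb E_Q[H(\widehat\pi(q))\mathbf 1_{Y<4}].
$$
Since $H(\pi(q))\le\log n$ and $Q(Y\ge4)=o(1)$, equation (3) gives $E_1\ge(1-o(1))\log n$. The set $\{Y=4\}$ is null by analyticity. We have $J=H(\pi(q))$ on $\{Y<4\}$ and $J\ge-\log4$ on $\{Y>4\}$. Lemma 1 therefore gives
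$$
E_1+E_2\le2\log m+\beta_n\log n+C. \tag{17}
$$

A second relation comes from Gaussian integration by parts:
$$
\mathbb E[q\cdot\nabla w]=\mathbb E\big[w(\|g\|^2-d+b\cdot g)\big].
$$
Here $q\cdot\nabla w=w\mathbf 1_{Y<4}\big(\eta+H(\pi(q))-H(\widehat\pi(q))\big)$, and $|Y\log Y|$ is bounded on $\{Y<4\}$. Dividing by $Z$ gives
$$
E_1-E_2=(2\alpha_n+\beta_n)\log n+O(1). \tag{18}
$$
Use (17) alone, and then the sum of (17) and (18), to obtain
$$
\frac{\log m}{\log n}\ge\max\Big\{0,\ \frac{1-\beta_n}2,\ 1-\alpha_n-\beta_n\Big\}-o(1). \tag{19}
$$

Let $\beta_n'$ be the point of $[0,1]$ nearest to $\beta_n$. Let $\alpha_n'$ be the point of $[0,(1-\beta_n')/2]$ nearest to $\alpha_n$. The maximum in (19) is at least $1-\alpha_n'-\beta_n'$: use its first term if $\beta_n\ge1$, its second if $\beta_n<1$ and $\alpha_n\ge(1-\beta_n')/2$, and its third otherwise. By (16), every limit point of $(\alpha_n',\beta_n')$ is feasible in (5). Hence $\liminf\log m/\log n\ge\theta(x,y)$. ∎

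### A.6. Proof of Theorem 2

Part 1 follows from (12). With the logit bias $\log(n/K)$, the sample has $Y=X$, so $\|\delta_+\|_2\le3\varepsilon^{3/2}$.

Part 2 is Theorem 3 at $(x,y)=(\infty,0)$, where both bounds equal $1/2$.

For part 3, $\tau\ge p/4$ and (6) give $\mathbb Ep\le8\varepsilon$. A selection of $k$ rows has $1-p\le(k\sum_i\pi_i^2)^{1/2}$ by Cauchy–Schwarz. Taking expectations gives $k\ge(1-8\varepsilon)^2n/\chi=n^{1-o(1)}$. ∎
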